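\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\title{The Price of Dynamic Consistency in Treatment Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who cannot commit acts on the beliefs she holds after seeing the data, and the same beliefs must serve whichever problem she faces. We determine how much ex ante regret this costs in a randomized experiment with $n$ observations and $m$ possible policy comparisons. Up to logarithmic factors in $n$, the worst-case excess over minimax regret is $(\log m)/n$. This rate is attained by the dynamically consistent minimax regret criterion of Lim and Park (2026) with an explicit set of beliefs, and no interim behavior that respects dominance improves on it. By contrast, once $m\ge n^2$, every Bayesian and every dynamically consistent minimax loss criterion can be made to pay order $\sqrt{(\log m)/n}$.
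\end{abstract}

\section{Introduction}

In the theory of Wald (1950), a decision rule earns its guarantee before any data are drawn. The guarantee is of use only if the decision maker (DM) follows the rule once the data are in hand. Lim and Park (2026) show that she may have good reason not to. They propose two remedies, dynamically consistent minimax loss (DC-MML) and dynamically consistent minimax regret (DC-MMR). Under both, the DM attaches a set of beliefs $\Q_z$ to each data realization $z$ and acts optimally against that set, so she never wishes to deviate. Their analysis leaves open how much of the frequentist guarantee survives.

For a single decision problem nothing need be lost, since updating a least favorable prior rationalizes the minimax rule. But that prior is tailored to the problem, whereas the axioms of Lim and Park identify \emph{one} set $\Q_z$ that governs every choice. Consider an agency that has run an experiment and may be asked about any of many overlapping subgroups, at costs it does not yet know. With commitment, it can use a different minimax rule for each question. Without commitment, one set of beliefs has to answer them all.

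We call the resulting increase in maximum regret the \emph{price of dynamic consistency}. We study it in a randomized experiment with $n$ observations, a known covariate distribution, and no restriction on how outcomes vary with covariates. The DM faces one binary decision, which concerns one of $m$ policy comparisons and has an arbitrary cost. Her ex ante minimax regret is at most $1/(2\sqrt n)$, whatever the value of $m$.

Our first result is that regret-based dynamic consistency is remarkably cheap. We construct beliefs under which DC-MMR comes within
\[
C\,\frac{\log(mn)\log^2 n}{n}
\]
of the exact minimax regret of every problem. The price is therefore $o(n^{-1/2})$ as long as $\log m=o(\sqrt n/\log^2n)$. In that range the DM keeps both the minimax rate and the minimax constant, problem by problem, with no need for commitment.

Our second result is that this rate is essentially optimal, and that the choice of criterion is decisive. A price of order $(\log m)/n$ cannot be avoided by DC-MMR with any beliefs, or by any interim behavior that respects dominance. DC-MML and Bayesian decision making pay the square root of that amount, which exceeds minimax regret itself by an unbounded factor. In effect, they pay a multiple-testing correction for problems that the DM never faces. Table~\ref{tab} summarizes the comparison, including the as-if optimization of Manski (2021).

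\begin{table}[t]
\centering
\caption{Order of the price with the best beliefs and the worst experiment and set of comparisons, for large $n$ and $n^2\le m\le e^n$.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Interim criterion & Lower bound & Upper bound\\
\midrule
DC-MMR & $(\log m)/n$ & $(\log m)(\log^2 n)/n$\\
As-if MMR, pure actions & $(\log m)/n$ & $(\log m)(\log^2 n)/n$\\
Best behavior respecting dominance & $(\log m)/n$ & $(\log m)(\log^2 n)/n$\\
\midrule
DC-MML & $\sqrt{(\log m)/n}$ & $\sqrt{(\log m)/n}$\\
As-if MMR, randomized actions & $\sqrt{(\log m)/n}$ & $\sqrt{(\log m)/n}$\\
Bayes, any prior & $\sqrt{(\log m)/n}$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

Our ex ante benchmark comes from Manski (2004), Stoye (2009), and Hirano and Porter (2009). Kitagawa and Tetenov (2018) bound the regret from selecting the best member of a large policy class. Their complexity term is paid even under commitment. Ours arises only because beliefs are shared across problems.

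The interim criteria are those of Lim and Park (2026), which include the criteria of Manski (2021) and Lim (2026). Andrews and Chen (2025) show that as-if decisions are essentially complete for producing high-probability bounds on loss. The regret bound that coverage supplies is of the order of the width of a simultaneous confidence region, here $\sqrt{(\log m)/n}$. We show that actual regret can be much smaller. Aradillas Fern\'andez et al.\ (2024) compare ex ante and interim robust Bayes rules for a given problem and set of priors. Che, Li, and Luo (2026) also seek beliefs that serve many decisions, with a binary state and a single posterior.

The inability of one prior or one estimate to serve many functionals is known from Robins and Ritov (1997), Bickel and Ritov (2003), and Ritov et al.\ (2014). Theorem~\ref{thm_loss} is a finite-sample result in that tradition. Cho et al.\ (2024) obtain one estimate that is efficient for many functionals under Donsker and rate conditions. To our knowledge, it has not been observed that a single \emph{set} of beliefs, combined with regret, overcomes this barrier without such conditions, or that it meets a second barrier at $(\log m)/n$.

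Several tools are borrowed. Our estimator is a sequential version of augmented inverse probability weighting (Robins, Rotnitzky, and Zhao, 1994). Its forecasts use the defensive forecasting of Vovk, Takemura, and Shafer (2005) to obtain a variance-adaptive form of multiaccuracy (H\'ebert-Johnson et al., 2018); Noarov and Roth (2026) give a related guarantee. Perturbing an initial estimate toward a target is the idea of van der Laan and Rubin (2006). The use of an $L^p$ norm with $p$ near one as a strongly convex substitute for the $L^1$ norm goes back to Nemirovski and Yudin (1983).

Section~\ref{sec_model} sets up the model and defines the price. Section~\ref{sec_upper} constructs the beliefs and states the main theorem. Section~\ref{sec_lower} gives the lower bounds, and Section~\ref{sec_conclusion} closes with open questions. The appendix contains the proofs.

\section{Model}\label{sec_model}

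\subsection{Preliminaries}

Let $\mathcal W$ be a finite set of cells with a known distribution $P$, and write $P[h]=\sum_wP(w)h(w)$. None of our bounds depends on the number of cells. The state space is $\Theta=[-1,1]^{\mathcal W}$. The data $z=(W_i,Y_i)_{i=1}^n\in Z$ are i.i.d., with $W_i\sim P$, $Y_i\in\{-1,1\}$, and $\E_\theta[Y_i\mid W_i]=\theta(W_i)$. We assume $n\ge3$. The letter $C$ denotes a universal constant whose value may change between occurrences.

A \emph{contrast} is a function $g:\mathcal W\to[-1,1]$, and its benefit in state $\theta$ is $f_g(\theta)=P[g\theta]$. In the \emph{problem} $(g,c)$, with cost $c\in[-1,1]$, the DM chooses an adoption probability $a\in[0,1]$ and receives $a\,(f_g(\theta)-c)$. The \emph{agenda} $\G$ is a set of $m$ contrasts. The DM may face any problem in $\G\times[-1,1]$.

\begin{example}[Randomized Experiment]\label{ex_rct}
A cell is a pair $(x,t)$ of a covariate value and a treatment $t\in\{0,1\}$, which is assigned by a fair coin. Success is coded as $Y=1$, so $\theta(x,t)=2\mu_t(x)-1$, where $\mu_t(x)$ is the success probability. For covariate sets $G,G'$, let
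\[
g(x,t)=(2t-1)\big(\mathbf 1_G(x)-\mathbf 1_{G'}(x)\big).
\]
Then $f_g(\theta)$ is the welfare gain from treating $G$ instead of $G'$. With $G'=\emptyset$, the problem is whether to treat the subgroup $G$ at cost $c$.
\end{example}

All our lower bounds are proved within Example~\ref{ex_rct}. The general model also accommodates several arms, unequal assignment probabilities, and welfare weights.

\subsection{Ex Ante Decisions}

The regret of a rule $\delta:Z\to[0,1]$ and the minimax regret of the problem are
\[
R_{g,c}(\delta,\theta)=(f_g(\theta)-c)_+-(f_g(\theta)-c)\,\E_\theta[\delta(z)],
\qquad
V(g,c)=\min_\delta\max_\theta R_{g,c}(\delta,\theta).
\]
Let $\kappa=\max_{x\ge0}x\Phi(-x)\approx0.170$, where $\Phi$ is the standard normal distribution function. Define
\[
\sigma^2(g,c)=\max\{P[g^2(1-\theta^2)]:\theta\in\Theta,\ f_g(\theta)=c\},
\]
with the value zero if no such state exists. The following bounds are finite-sample versions of familiar ones.

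\begin{proposition}\label{prop_ante}
For every problem, $\ \kappa\,\sigma(g,c)/\sqrt n-C/n\le V(g,c)\le\frac12\sqrt{P[g^2]/n}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app_ante}.\end{proof}

\subsection{Interim Decisions}

A \emph{behavior} specifies a rule $\delta_{g,c}$ for each problem in $\G\times[-1,1]$. A \emph{belief correspondence} assigns to each $z$ a nonempty closed convex set $\Q_z$ of probability measures on $\Theta$. It may depend on the design and the agenda, but not on which problem arises.

\begin{definition}[Lim and Park, 2026]
A behavior is DC-MMR with beliefs $\Q_z$ if, for every problem and every $z$,
\[
\delta_{g,c}(z)\in\argmin_{a\in[0,1]}\max_{q\in\Q_z}\E_q\big[(f_g-c)_+-a(f_g-c)\big].
\]
It is DC-MML if instead $\delta_{g,c}(z)\in\argmax_{a\in[0,1]}\min_{q\in\Q_z}\E_q[a(f_g-c)]$.
\end{definition}

Lim and Park define the ex ante criteria by averaging these objectives over a marginal distribution of the data. When that marginal has full support, as in their axiomatization, the ex ante optimal rules are exactly those above.

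A Bayesian has a singleton $\Q_z$. As-if MMR is DC-MMR with $\Q_z=\Delta(\hat\Theta(z))$, the set of all beliefs on a nonempty closed set $\hat\Theta(z)\subseteq\Theta$. Its \emph{pure-action} version restricts $a$ to $\{0,1\}$. That version adopts when the midpoint of the range of $f_g$ on $\hat\Theta(z)$ is above $c$ and rejects when it is below.

\begin{definition}[Price]
The price of a behavior is
\[
\sup_{g\in\G,\ c\in[-1,1]}\Big\{\max_{\theta\in\Theta}R_{g,c}(\delta_{g,c},\theta)-V(g,c)\Big\}.
\]
\end{definition}

Each problem is compared with its own minimax regret, so a DM who can commit pays a price of zero.

\section{Beliefs That Preserve Minimax Regret}\label{sec_upper}

\subsection{Preliminaries}

The construction starts from forecasts $\theta_1,\dots,\theta_n\in\Theta$, where $\theta_i$ depends only on the first $i-1$ observations. Appendix~\ref{app_main} specifies them. Let $\bar\theta$ be their average, and for $h:\mathcal W\to\mathbb R$ define
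\[
\ell(h)=\frac1n\sum_{i=1}^nh(W_i)\big(Y_i-\theta_i(W_i)\big),\qquad
\hat f_h=P[h\bar\theta]+\ell(h),\qquad
\nu[h]=P[(1-\bar\theta^2)h].
\]
Each $\hat f_g$ is unbiased for $f_g(\theta)$. We would like the DM to adopt when $\hat f_g>c$. The difficulty is that, in general, no belief over $\Theta$ has expected benefits close enough to $\hat f_g$ for all $g$ at once.

Fix a width parameter $r\in(0,1]$ and a large universal constant $C_0\ge1$, and set
\[
p=1+\frac1{\log n},\qquad H(h)=\frac r{12}\,\nu\big[|h|^p\big]^{1/p},\qquad
\eps_0=C_0\frac{\log(mn)\log^2n}{rn}.
\]
Define a simultaneous band and a set of beliefs on it:
\begin{align}
\hat\Theta(z)&=\big\{\theta'\in\Theta:\ |f_g(\theta')-\hat f_g|\le H(g)+\eps_0\ \ \forall g\in\G\big\},\label{eq_band}\\
\Q_z&=\big\{q\in\Delta(\hat\Theta(z)):\ \E_q|f_g-\hat f_g|+4\,|\E_qf_g-\hat f_g|\le H(g)+\eps_0\ \ \forall g\in\G\big\}.\label{eq_Q}
\end{align}
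The set $\Q_z$ is compact and convex. If it is empty, we replace $\hat\Theta(z)$ by $\{\bar\theta\}$ and $\Q_z$ by the point mass at $\bar\theta$.

In \eqref{eq_Q}, each contrast has a budget that Nature can spend on dispersion around the estimate or on bias, and bias is four times as expensive.

\subsection{Ex Ante Guarantees}

The first step is deterministic. It gives a condition under which these beliefs lead the DM to follow all the estimates, even though no single belief would.

\begin{proposition}\label{prop_interim}
Suppose that at the realization $z$,
\begin{equation}\label{eq_star}
5\,|\ell(h)|\le\frac{r}{48\log n}\,\nu[h^2]+\eps_0
\quad\text{for all }h=\beta g-g',\ \ g,g'\in\G,\ \beta\in[-1,1].
\end{equation}
Then the set in \eqref{eq_Q} is nonempty. In every problem, the unique DC-MMR action is $1$ if $\hat f_g-c>3\eps_0$ and $0$ if $\hat f_g-c<-3\eps_0$. The same holds for pure-action as-if MMR over $\hat\Theta(z)$.
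\end{proposition}
\begin{proof}See Appendix~\ref{app_interim}.\end{proof}

We choose the forecasts so that \eqref{eq_star} holds with high probability and the estimates attain the minimax constant in each problem. This yields the main result.

\begin{theorem}\label{thm_main}
Fix any design $P$, any agenda of $m$ contrasts, and any $r\in(0,1]$, and let
\[
\eps=C\,\frac{\log(mn)\log^2n}{rn}.
\]
There is a belief correspondence $z\mapsto\Q_z$ with the following properties.
\begin{enumerate}
\item[(i)] Every DC-MMR behavior with these beliefs has price at most $\eps$.
\item[(ii)] All beliefs in $\Q_z$ are supported on a set $\hat\Theta(z)$ on which each $f_g$, $g\in\G$, varies by at most $r+\eps$. Moreover, $\pr_\theta(\theta\in\hat\Theta(z))\ge1-2/n$ for every $\theta$.
\item[(iii)] Pure-action as-if MMR over $\hat\Theta(z)$ also has price at most $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app_main}.\end{proof}

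\subsection{Discussion}

The theorem rests on how Nature behaves under regret. To create regret, she wants the DM to be unsure whether $f_g$ lies above or below $c$, so she favors beliefs that are dispersed in the direction of $g$. The proof of Proposition~\ref{prop_interim} shows that she can spend almost the whole budget for $g$ on dispersion without exceeding any other budget. A belief that does so is nearly centered at $\hat f_g$. Thus $\Q_z$ does not depend on the problem, but Nature selects from it a belief suited to the problem. Under minimax loss she simply picks the lowest mean, and no such selection occurs.

Taking $r=1$ gives the smallest bound on the price. Smaller values address the concern of Lim and Park that interim beliefs should not rest on states the data rule out. For example, let $m$ be polynomial in $n$ and take $r=(\log^4n)/\sqrt n$. With probability tending to one, every state the DM entertains is then within $O((\log^4n)/\sqrt n)$ of the truth in every contrast, and the price is still $o(n^{-1/2})$.

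Part (iii) bears on practice. In their empirical application, Lim and Park use a separate confidence interval for each of many overlapping subgroups, which amounts to acting on the sign of each estimate. Part (iii) and Proposition~\ref{prop_interim} show that a rule of this kind can be derived from one confidence region inside the state space.

The same estimates also handle larger menus, through a criterion outside the two classes above. For continuous $F:\Theta\to\mathbb R$, define, in the manner of McShane (1934),
\[
I_z(F)=\max_{g\in\G}\Big\{\hat f_g+\min_{\theta'\in\Theta}\big[F(\theta')-f_g(\theta')\big]\Big\}.
\]
This index is increasing in $F$ and does not depend on the menu. Averaging it over $z$ with full support gives a dynamically consistent ex ante criterion.

\begin{proposition}\label{prop_menu}
Consider any menu of $k$ options with payoffs $f_{g_j}-c_j$, where $g_j\in\G$ and $c_j\in[-1,1]$. Choosing an option that maximizes $I_z$ has maximum regret at most
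\[
C\sqrt{\frac{\log(2k)}n}+C\,\frac{\log(mn)\log^2n}n.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app_menu}.\end{proof}

Here too, only the options actually offered appear in the term of order $n^{-1/2}$.

\section{Comparison of Interim Criteria}\label{sec_lower}

\subsection{Preliminaries}

Our lower bounds apply well beyond specific functional forms. They use two properties of behavior, the second of which follows Walley (1991).

\begin{definition}[Monotonicity]
A behavior is monotone if $\delta_{g',c'}(z)\ge\delta_{g,c}(z)$ for all $z$ whenever $f_{g'}-c'>f_g-c$ in every state.
\end{definition}

\begin{definition}[Avoiding Sure Loss]
A behavior avoids sure loss if at no $z$ is there a finite list of problems, each with $\delta_{g,c}(z)>0$, whose net benefits $f_g-c$ have a negative average in every state.
\end{definition}

Monotonicity holds whenever the DM compares adoption with the status quo using a complete and transitive interim preference that strictly respects dominance. It also holds for pure-action as-if MMR. Every DC-MML behavior, and so every Bayesian, avoids sure loss. Indeed, any fixed $q\in\Q_z$ assigns a nonnegative expected net benefit to everything that is adopted with positive probability.

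\subsection{Lower Bounds}

The first bound shows that the rate in Theorem~\ref{thm_main} with $r=1$ is optimal up to logarithmic factors in $n$.

\begin{theorem}\label{thm_lower}
For all $m,n\ge C$, there are a randomized experiment and an agenda of at most $m$ subgroups on which every DC-MMR behavior and every monotone behavior has price at least
\[
\frac1C\min\Big\{1,\frac{\log m}n\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app_lower}.\end{proof}

The second bound separates regret from loss.

\begin{theorem}\label{thm_loss}
For all $n\ge C$ and $m\ge n^2$, there are a randomized experiment and an agenda of $m$ policy comparisons on which every behavior that avoids sure loss, and every as-if MMR behavior with actions in $[0,1]$, has price at least
\[
\frac1C\min\Big\{1,\sqrt{\frac{\log m}n}\Big\}.
\]
Conversely, for every design and agenda, there is a point estimate such that acting as if it were the true state has price at most $2\sqrt{2\log(2m)/n}$.
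\end{theorem}
\begin{proof}See Appendix~\ref{app_loss}.\end{proof}

\subsection{Discussion}

The theorems identify three regimes. If $\log m=o(\sqrt n/\log^2n)$, dynamic consistency is free to first order on every agenda. If $\log m\ge\sqrt n$, there are agendas on which it costs at least a constant multiple of $n^{-1/2}$. If $\log m\ge n$, there are agendas on which the regret of every DC-MMR or monotone behavior stays bounded away from zero, although minimax regret vanishes uniformly over the problems.

Theorem~\ref{thm_loss} also shows what must be given up. On its agenda, any behavior with a small price, including ex ante minimax regret itself, fails to avoid sure loss. The DM is willing to adopt each of several programs that cannot all be profitable. She loses nothing by this when she faces only one of them. If she had to decide on all of them together, she would face a different problem with a different minimax benchmark.

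Finally, as-if MMR is sensitive to the action set. When randomization is available, the DM hedges across the whole width of her confidence region, which produces the slower rate. The restriction on bias in \eqref{eq_Q} removes the motive to hedge.

\section{Conclusion}\label{sec_conclusion}

In binary treatment choice, a DM can have dynamic consistency and the minimax regret guarantee together, over a very large agenda. The worst-case price is $(\log m)/n$ up to logarithmic factors. Of the two criteria of Lim and Park (2026), only the one based on regret attains it.

Our results concern rates, and the constants are not tuned for small samples. We have not determined which logarithmic factors in Theorem~\ref{thm_main} are necessary, or whether its dependence on $r$ is optimal. Also open are the price of DC-MMR on larger menus, and the price when the covariate distribution is unknown or benefits are partially identified.

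\appendix
\section{Proofs}

We use two standard facts. The first follows from the nonuniform Berry--Esseen inequality of Nagaev (1965). The second follows from $e^x\le1+x+x^2$ for $|x|\le1$.

\begin{fact}\label{fact_BE}
Let $M$ be a sum of i.i.d.\ centered variables bounded in absolute value by $b$, and let $\varsigma>0$ be its standard deviation. Then $|\pr(M\ge x)-\Phi(-x/\varsigma)|\le Cb/(\varsigma+|x|)$ for all $x$.
\end{fact}

\begin{fact}\label{fact_exp}
Let $\xi_i$ be martingale differences with $|\xi_i|\le4$ and conditional variances $v_i$. Then $\E\exp(\eta\sum_i\xi_i-\eta^2\sum_iv_i)\le1$ for $|\eta|\le1/4$.
\end{fact}

\subsection{Proof of Proposition~\ref{prop_ante}}\label{app_ante}

For the upper bound, adopt if $n^{-1}\sum_ig(W_i)Y_i>c$. This estimate is unbiased and has variance at most $s^2=P[g^2]/n$. If $|f_g(\theta)-c|=\tau>0$, Cantelli's inequality bounds regret by $\tau s^2/(s^2+\tau^2)\le s/2$.

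For the lower bound, write $\sigma=\sigma(g,c)$. We may assume that $\sigma\sqrt n$ exceeds a large constant, since otherwise the bound is negative. Let $\theta^*$ attain $\sigma^2$, let $x_0$ attain $\kappa$, and put $u=x_0/(\sigma\sqrt n)$, which is small. The states $\theta_\pm=\theta^*\pm ug(1-\theta^{*2})$ lie in $\Theta$ and satisfy $f_g(\theta_\pm)=c\pm u\sigma^2$.

Relative to $\theta^*$, one observation has density $1\pm u\zeta$ under $\theta_\pm$, where $\zeta=g(W)(Y-\theta^*(W))$. Under $\theta^*$, the variable $\zeta$ has mean zero and variance $\sigma^2$, and $|\zeta|\le2$. The log likelihood ratio is
\[
D=\log\frac{1+u\zeta}{1-u\zeta}=2u\zeta+O(u^3|\zeta|^3).
\]
Under $\theta_\pm$ it has mean $\pm2u^2\sigma^2(1+O(u))$ and variance $4u^2\sigma^2(1+O(u))$, and $|D|\le Cu$. By Fact~\ref{fact_BE}, both $\pr_{\theta_+}(\sum_iD_i<0)$ and $\pr_{\theta_-}(\sum_iD_i>0)$ are at least $\Phi(-x_0)-Cu$. By the Neyman--Pearson lemma, the two error probabilities of any rule average at least this amount. Hence
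\[
V(g,c)\ge u\sigma^2\big(\Phi(-x_0)-Cu\big)\ge\kappa\sigma/\sqrt n-C/n.\tag*{$\blacksquare$}
\]

\subsection{Proof of Proposition~\ref{prop_interim}}\label{app_interim}

Write $\|h\|=\nu[|h|^p]^{1/p}$, so that $H=\frac r{12}\|\cdot\|$. Since $1<p\le2$ and $\nu$ has mass at most one,
\begin{equation}\label{eq_norm}
\nu[h^2]\le\|h\|^p\le\|h\|\le1\qquad\text{whenever }|h|\le1.
\end{equation}
The following lemma constructs the dispersed beliefs.

\begin{lemma}\label{lem_pair}
Assume \eqref{eq_star} and fix $g_0\in\G$. There are states $\theta^+,\theta^-\in\Theta$ and numbers $b(g),d(g)$ such that $b(g_0)\ge H(g_0)-\eps_0$ and, for all $g\in\G$,
\[
f_g(\theta^\pm)-\hat f_g=d(g)\pm b(g),\qquad |b(g)|+5|d(g)|\le H(g)+\eps_0.
\]
\end{lemma}

\begin{proof}
If $\|g_0\|\ge1/n$, let $\varphi=\frac r{12}\sgn(g_0)(|g_0|/\|g_0\|)^{p-1}$. Otherwise let $\varphi=0$. Since $n^{p-1}=e$, we have $|\varphi|\le e/12<1/4$. Put $b(h)=\nu[h\varphi]$. H\"older's inequality gives $|b(h)|\le H(h)$ for every $h$. In the first case $b(g_0)=H(g_0)$, and in the second $H(g_0)\le1/n\le\eps_0$. Thus $b(g_0)\ge H(g_0)-\eps_0$.

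For $g\in\G$, define
\[
T(g)=\tfrac15\big(H(g)-|b(g)|+\eps_0\big),\qquad J_g=\{\alpha\in\mathbb R:|\alpha b(g)-\ell(g)|\le T(g)\}.
\]
We claim that $[-1,1]$ and all the intervals $J_g$ have a common point. For finitely many intervals, it suffices to show that they meet pairwise.

By \eqref{eq_star} with $\beta=0$ and by \eqref{eq_norm}, $5|\ell(g)|\le H(g)+\eps_0$. So $|\ell(g)|\le|b(g)|+T(g)$, which says that $J_g$ meets $[-1,1]$. In particular, $J_g=\mathbb R$ if $b(g)=0$.

Now let $|b(g)|\ge|b(g')|>0$ and $\beta=b(g')/b(g)$. The linear functional $b$ takes the value $b(g')$ at $\beta g$, at $g'$, and at their midpoint. Each of these three functions therefore has norm at least $b_0=12|b(g')|/r$. The function $|x|^p-\frac12p(p-1)x^2$ is convex on $[-1,1]$, so on that interval
\[
|x|^p+|y|^p-2\Big|\frac{x+y}2\Big|^p\ge\frac{p(p-1)}4(x-y)^2.
\]
Integrating against $\nu$ gives
\[
\big(\|\beta g\|^p-b_0^p\big)+\big(\|g'\|^p-b_0^p\big)\ge\frac p{4\log n}\,\nu[(\beta g-g')^2].
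\]
Since $x^p-b_0^p\le p(x-b_0)$ for $b_0\le x\le1$, it follows that
\[
|\beta|\big(H(g)-|b(g)|\big)+\big(H(g')-|b(g')|\big)\ge\frac r{48\log n}\,\nu[(\beta g-g')^2].
\]
With \eqref{eq_star}, this yields $|\ell(\beta g-g')|\le|\beta|T(g)+T(g')$. Dividing by $|b(g')|$,
\[
\Big|\frac{\ell(g)}{b(g)}-\frac{\ell(g')}{b(g')}\Big|\le\frac{T(g)}{|b(g)|}+\frac{T(g')}{|b(g')|}.
\]
The left side is the distance between the centers of $J_g$ and $J_{g'}$, and the right side is the sum of their radii. This proves the claim.

Let $\alpha$ be a common point, and set
\[
\theta^\pm=\bar\theta+(\alpha\pm1)(1-\bar\theta^2)\varphi,\qquad d(g)=\alpha b(g)-\ell(g).
\]
Then $|\theta^\pm|\le|\bar\theta|+\frac12(1-\bar\theta^2)\le1$ and $f_g(\theta^\pm)-\hat f_g=d(g)\pm b(g)$. The remaining inequality is $|d(g)|\le T(g)$.
\end{proof}

Fix a problem $(g,c)$, apply the lemma with $g_0=g$, and let $q_g$ be uniform on $\theta^+$ and $\theta^-$. Both states lie in the band \eqref{eq_band}. For each $g'\in\G$,
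\[
\E_{q_g}|f_{g'}-\hat f_{g'}|=\max\{|b(g')|,|d(g')|\},\qquad \E_{q_g}f_{g'}-\hat f_{g'}=d(g').
\]
So $q_g$ belongs to the set in \eqref{eq_Q}. Writing $\bar H=H(g)+\eps_0$, we also have $b(g)\ge\bar H-2\eps_0$ and $|d(g)|\le\eps_0/2$.

Suppose that $x=\hat f_g-c>3\eps_0$. Then
\[
\E_{q_g}(c-f_g)_+\ge\E_{q_g}(\hat f_g-f_g)_+-x\ge\tfrac12\big(\bar H-\tfrac52\eps_0\big)-x>\tfrac12(\bar H-3x).
\]
On the other hand, consider any $q\in\Q_z$ with $\E_qf_g\le c$. Its bias $y=\hat f_g-\E_qf_g$ is at least $x$, so \eqref{eq_Q} gives
\[
\E_q(c-f_g)_+\le\E_q(\hat f_g-f_g)_+=\tfrac12\big(\E_q|f_g-\hat f_g|+y\big)\le\tfrac12(\bar H-3y)\le\tfrac12(\bar H-3x).
\]
Hence a maximizer $q^*$ of $\E_q(c-f_g)_+$ over $\Q_z$ satisfies $\E_{q^*}f_g>c$. The worst-case regret of $a=1$ is $\E_{q^*}(c-f_g)_+$. Any $a<1$ has regret
\[
\E_{q^*}(c-f_g)_++(1-a)(\E_{q^*}f_g-c)
\]
against $q^*$, which is strictly larger. So $a=1$ is uniquely optimal. The case $\hat f_g-c<-3\eps_0$ is symmetric.

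Finally, let $L$ and $U$ be the minimum and maximum of $f_g$ on $\hat\Theta(z)$. Since $\theta^\pm\in\hat\Theta(z)$, both $U-\hat f_g$ and $\hat f_g-L$ lie in $[\bar H-\frac52\eps_0,\bar H]$. The midpoint $(L+U)/2$ is thus within $\frac54\eps_0$ of $\hat f_g$, which proves the as-if claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm_main}}\label{app_main}

Let $n_1=\lfloor n/(576\log n)\rfloor$. If $n_1=0$, then $n$ is bounded by a universal constant, so $\eps\ge2$ for large $C$. The theorem then holds with $\hat\Theta(z)=\Theta$ and $\Q_z=\Delta(\Theta)$. From now on assume $n_1\ge1$, and use \eqref{eq_band} and \eqref{eq_Q} with the following forecasts.

\paragraph{Forecasts.} Let $\mathcal H$ consist of $\G$ and all functions $(\beta g-g')/2$, where $g,g'\in\G$ and $\beta\in[-1,1]$ is a multiple of $1/n$. Let $\mathcal T$ be the family of \emph{tests} $\chi:\mathcal W\times[-1,1]\to[-\frac14,\frac14]$ of the forms
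\[
\chi(w,y)=\pm\eta h(w)\quad\text{and}\quad\chi(w,y)=\pm\eta h(w)^2y,
\qquad h\in\mathcal H,\ \ \eta\in\{2^{-2},\dots,2^{-n-1}\}.
\]
Counting repetitions, $|\mathcal T|=4n|\mathcal H|\le12m^2n^2$.

Write $e_i=Y_i-\theta_i(W_i)$ and $\Gamma_i^\chi=\prod_{j\le i}\big[1+\chi(W_j,\theta_j(W_j))e_j\big]>0$. For $i\le n_1$ and each $w$, consider the affine function $F(y)=\sum_\chi\Gamma^\chi_{i-1}\chi(w,y)$ on $[-1,1]$. Let $\theta_i(w)$ be its smallest root if it has a root, and its constant sign otherwise. In both cases $F(\theta_i(w))(y-\theta_i(w))\le0$ for $y=\pm1$. Hence $\sum_\chi\Gamma_i^\chi$ never increases, and
\begin{equation}\label{eq_capital}
\Gamma^\chi_{n_1}\le|\mathcal T|\quad\text{for every }\chi\in\mathcal T.
\end{equation}
For $i>n_1$, let $\theta_i=n_1^{-1}\sum_{j\le n_1}\theta_j$. This common value equals the overall average $\bar\theta$.

\paragraph{Accuracy.} Fix the true state $\theta$. Let $\mathcal F_i$ be generated by the first $i$ observations, with conditional expectation $\E_i$. For a sequence $X_i$, write $\mathbb A[X_i]=n_1^{-1}\sum_{i\le n_1}\E_{i-1}X_i$. For $h\in\mathcal H$, define
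\[
S_h=\mathbb A[h(W_i)^2e_i^2]\le4,\qquad \xi_i(h)=h(W_i)e_i-P[h(\theta-\theta_i)].
\]
The $\xi_i(h)$ are martingale differences bounded by $4$, and
\[
\sum_{i\le n}\xi_i(h)=n\big(\hat f_h-f_h(\theta)\big).
\]
Their conditional variances satisfy
\begin{equation}\label{eq_var}
\sum_{i\le n_1}v_i\le n_1S_h,\qquad v_i\le S_h\ \text{ for }i>n_1,
\end{equation}
where the second inequality uses convexity of squared error in the forecast. Put $\rho=\log(n|\mathcal T|^2)/n_1$, so that $1/n\le\rho\le C\log(mn)(\log n)/n$. For $C_0$ large, $\rho\le\eps_0$.

\begin{lemma}\label{lem_event}
If $C_0$ is large enough, there is an event $E$ with $\pr_\theta(E)\ge1-2/n$ on which \eqref{eq_star} holds, $\theta$ lies in the band \eqref{eq_band}, and for every problem
\begin{equation}\label{eq_S}
\sqrt{S_g}\le\sqrt{\sigma^2(g,c)+2|f_g(\theta)-c|}+C\sqrt\rho.
\end{equation}
\end{lemma}

\begin{proof}
For a test $\chi$, let $x_i=\chi(W_i,\theta_i(W_i))e_i\in[-\frac12,\frac12]$. The product
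\[
\prod_{i\le n_1}\frac{(1+x_i)^{-1}}{\E_{i-1}[(1+x_i)^{-1}]}
\]
has mean one. With probability at least $1-1/n$, it is at most $n|\mathcal T|$ for every test. By \eqref{eq_capital}, we then have $-\sum_{i\le n_1}\log\E_{i-1}[(1+x_i)^{-1}]\le n_1\rho$. Since $-\log y\ge1-y$ and $1-(1+x)^{-1}\ge x-2x^2$ for $x\ge-\frac12$, this gives $\mathbb A[x_i]\le2\mathbb A[x_i^2]+\rho$. Substituting the two forms of test,
\[
|P[h(\theta-\bar\theta)]|\le2\eta S_h+\rho/\eta,\qquad
\big|\mathbb A[h(W_i)^2\theta_i(W_i)e_i]\big|\le2\eta S_h+\rho/\eta.
\]
By Fact~\ref{fact_exp}, \eqref{eq_var}, and a union bound, with probability at least $1-1/n$ we also have $|\hat f_h-f_h(\theta)|\le\eta S_h+\rho/\eta$ for all $h\in\mathcal H$ and all $\eta$ in the grid. Let $E$ be the intersection of the two events.

The grid contains a point within a factor of two of $\min\{1/4,\sqrt{\rho/S_h}\}$. So on $E$, for all $h\in\mathcal H$,
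\begin{equation}\label{eq_three}
|P[h(\theta-\bar\theta)]|+\big|\mathbb A[h(W_i)^2\theta_i(W_i)e_i]\big|+|\hat f_h-f_h(\theta)|\le C\big(\sqrt{\rho S_h}+\rho\big).
\end{equation}
Because $Y_i^2=1$, we have $e_i^2=1-\theta_i(W_i)^2-2\theta_i(W_i)e_i$. Concavity of $1-y^2$ and \eqref{eq_three} then give
\begin{equation}\label{eq_self}
S_h\le\nu[h^2]+C\big(\sqrt{\rho S_h}+\rho\big).
\end{equation}
Solving this quadratic inequality yields $\sqrt{S_h}\le\sqrt{\nu[h^2]}+C\sqrt\rho$. Since $\ell(h)=\hat f_h-f_h(\theta)+P[h(\theta-\bar\theta)]$, we obtain
\[
|\ell(h)|+|\hat f_h-f_h(\theta)|\le C\big(\sqrt{\rho\,\nu[h^2]}+\rho\big),\qquad h\in\mathcal H.
\]
Rounding $\beta$ to a multiple of $1/n$ changes $\ell(\beta g-g')$ by at most $2/n$ and $\nu[(\beta g-g')^2]^{1/2}$ by at most $1/n$. The bound on $|\ell(h)|$ therefore extends to every $h=\beta g-g'$, with a larger constant. By the arithmetic--geometric mean inequality, for $C_0$ large enough,
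\[
5C\big(\sqrt{\rho\,\nu[h^2]}+\rho\big)\le\frac r{48\log n}\,\nu[h^2]+\eps_0.
\]
This proves \eqref{eq_star}. With \eqref{eq_norm}, it also gives $|\hat f_g-f_g(\theta)|\le H(g)+\eps_0$ for $g\in\G$.

For \eqref{eq_S}, suppose that $f_g(\bar\theta)\le c$; the other case is symmetric. Move along the segment from $\bar\theta$ to $\sgn(g)$, and stop at the first state $\theta'$ with $f_g(\theta')=c$, or at the endpoint if there is none. In either case $P[g^2(1-\theta'^2)]\le\sigma^2(g,c)$. Since $g(\theta'-\bar\theta)\ge0$ in every cell,
\[
\nu[g^2]\le\sigma^2(g,c)+2P\big[|g|\,|\theta'-\bar\theta|\big]\le\sigma^2(g,c)+2|f_g(\bar\theta)-c|.
\]
Combining this with \eqref{eq_three} and \eqref{eq_self} gives
\[
S_g\le\sigma^2(g,c)+2|f_g(\theta)-c|+C\big(\sqrt{\rho S_g}+\rho\big),
\]
and \eqref{eq_S} follows.
\end{proof}

\paragraph{The minimax constant.} A bound on the total variance of a martingale does not by itself deliver the constant $\kappa$, because the variance can react to the path. We freeze the forecasts after $n_1$ observations to prevent this.

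\begin{lemma}\label{lem_tail}
Let $\xi_1,\dots,\xi_n$ be martingale differences bounded by $4$, with $\xi_{n_1+1},\dots,\xi_n$ i.i.d.\ given $\mathcal F_{n_1}$, and let $M$ be their sum. Let $s\in(0,2]$ and $B=s\sqrt n$. Let $A\in\mathcal F_{n_1}$ be an event on which $\sum_{i\le n_1}v_i\le n_1s^2$ and $v_{n_1+1}\le s^2$. Then for every $y>0$,
\[
y\,\pr(M\ge y,\ A)\le\min\{B^2/y,\ \kappa B+C\}.
\]
\end{lemma}

\begin{proof}
Put $s_1^2=n_1s^2$ and $s_2^2=(n-n_1)s^2\ge B^2/2$. Multiply $\xi_i$ by $\mathbf 1\{v_1+\dots+v_i\le s_1^2\}$ for $i\le n_1$, and by $\mathbf 1_A$ for $i>n_1$. These factors are predictable and equal one on $A$. We may thus assume that the variance bounds hold surely.

Chebyshev's inequality gives the bound $B^2/y$. Since $\kappa>1/6$, the second bound needs proof only for $B/6\le y\le6B$. In that range $y^2/s_1^2\ge n/(36n_1)\ge16\log n$.

Write $M=M_1+M_2$, where $M_1$ is the sum of the first $n_1$ terms. Fact~\ref{fact_exp} with $\eta=\min\{1/4,\,y/(4s_1^2)\}$ gives
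\[
\pr(M_1>y/2)\le e^{-\eta y/4}\le\max\{e^{-y/16},1/n\}\le C/B.
\]
Let $\psi(x)=\Phi((x-y)/s_2)$ for $x\le y$, and continue $\psi$ along its tangent for $x>y$. Then $\psi$ is positive and convex, and $\psi''$ is Lipschitz with constant $s_2^{-3}$. On $\{M_1\le y/2\}$, Fact~\ref{fact_BE} gives $\pr(M_2\ge y-M_1\mid\mathcal F_{n_1})\le\psi(M_1)+C/y$. (If the conditional variance is zero, this probability is zero.) Therefore
\[
\pr(M\ge y)\le\E\psi(M_1)+C/B.
\]

We bound $\E\psi(M_1)$ by Lindeberg's replacement method. Let $N$ be an independent standard normal variable, and put
\[
u(x,v)=\E\psi(x+\sqrt vN),\qquad U_i=u\Big(\sum_{j\le i}\xi_j,\ s_1^2-\sum_{j\le i}v_j\Big).
\]
Replacing $\xi_i$ by $\sqrt{v_i}N$ in $U_i$ and averaging over $N$ gives $U_{i-1}$. Given $\mathcal F_{i-1}$, these two increments have the same first two moments, and their third absolute moments are at most $Cv_i$. Taylor's theorem yields $\E_{i-1}U_i\le U_{i-1}+Cv_i/s_2^3$. By convexity, $\psi(M_1)\le U_{n_1}$. Summing over $i$,
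\[
\E\psi(M_1)\le\E\psi(s_1N)+\frac CB\le\Phi(-y/B)+\frac{\E(s_1N-y)_+}{s_2}+\frac CB.
\]
The middle term is at most $e^{-y^2/(2s_1^2)}\le1/n\le C/B$. Multiplying by $y\le6B$ and using $y\Phi(-y/B)\le\kappa B$ completes the proof.
\end{proof}

\paragraph{Regret.} Part (ii) follows from Lemma~\ref{lem_event}, Proposition~\ref{prop_interim}, and $H(g)\le r/12$.

For (i) and (iii), fix a problem and write $\sigma=\sigma(g,c)$. Suppose that $f_g(\theta)=c-\tau$ with $\tau\in(0,2]$; the case of a positive net benefit is symmetric. If $\tau\le3\eps_0$, regret is at most $3\eps_0$. Otherwise, let $y=n(\tau-3\eps_0)>0$ and $M=\sum_i\xi_i(g)$. By Proposition~\ref{prop_interim}, a positive adoption probability on $E$ requires $M\ge y$.

Let $s$ be the smaller of $2$ and the right side of \eqref{eq_S}, which is nonrandom. The event $A=\{S_g\le s^2\}$ lies in $\mathcal F_{n_1}$ and contains $E$. Hence
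\[
R_{g,c}(\delta_{g,c},\theta)\le3\eps_0+\frac4n+\frac yn\,\pr_\theta(M\ge y,\ A).
\]
By \eqref{eq_var}, Lemma~\ref{lem_tail} applies with $B\le\sqrt{n\sigma^2+2y}+D$, where $D=C\sqrt{n\eps_0}$. Put $B_0=\sigma\sqrt n+2D$. Squaring and using $2D\sqrt{2y}\le D^2+2y$ gives $B^2\le B_0^2+4y$.

If $y\ge6B_0$, then $B^2/y\le B_0/6+4\le\kappa B_0+4$. If $y<6B_0$, then $B\le B_0+12$. In both cases $y\,\pr_\theta(M\ge y,A)\le\kappa B_0+C$. Since $\eps_0\ge1/n$,
\[
R_{g,c}(\delta_{g,c},\theta)\le\frac{\kappa\sigma}{\sqrt n}+C\eps_0\le V(g,c)+C\eps_0,
\]
where the last step uses Proposition~\ref{prop_ante}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop_menu}}\label{app_menu}

Regret never exceeds $4$, so we may again assume $n_1\ge1$. Take $r=1$ and work on the event $E$. For $g,g'\in\G$, let $h=g'-g$. Since $\frac14h^2(1-\bar\theta^2)\le|h|(1-|\bar\theta|)$, condition \eqref{eq_star} gives
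\[
\hat f_{g'}-\hat f_g\le P\big[|h|\,|\bar\theta|\big]+\tfrac14\nu[h^2]+\eps_0\le P[|h|]+\eps_0.
\]
Also $\min_{\theta'}[f_g(\theta')-f_{g'}(\theta')]=-P[|h|]$. Therefore $\hat f_g\le I_z(f_g)\le\hat f_g+\eps_0$. Because $I_z(f_g-c)=I_z(f_g)-c$, expected regret is at most
\[
2\,\E_\theta\max_{j\le k}|\hat f_{g_j}-f_{g_j}(\theta)|+\eps_0+8/n.
\]
By the Azuma--Hoeffding inequality, the expectation is at most $C\sqrt{\log(2k)/n}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

Let $K=\min\{n,\lfloor\log_2m\rfloor\}$ and $\gamma=K/(16n)$. There are $K$ pairs of covariate values $(k,j)$, with $k\le K$ and $j\in\{-1,1\}$, each value having probability $1/(16n)$. One further value carries the remaining mass.

For $s\in\{-1,1\}^K$, let $g_s$ be the contrast for treating the subgroup $\{(k,s_k):k\le K\}$. These $2^K\le m$ contrasts form the agenda. Let $\theta_s((k,j),t)=(2t-1)js_k$, with $\theta_s=0$ at the further covariate value. Then $f_{g_s}(\theta_s)=\gamma$ and $f_{g_{-s}}(\theta_s)=-\gamma$.

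Draw $s$ uniformly and draw $z$ from $\theta_s$. An observation in pair $k$ reveals $s_k$, and given $z$ the unrevealed coordinates remain uniform. Let $s'$ agree with $s$ on the revealed coordinates and differ from it on all others. Then $(s',z)$ has the same law as $(s,z)$. Define
\[
a=\delta_{g_s,\,\gamma/2}(z),\qquad a'=\delta_{g_{-s'},\,-\gamma/2}(z).
\]
Let $\bar R$ be the supremum of the behavior's regret over all problems and states. The first problem has net benefit $\gamma/2$ at $\theta_s$, and the second has net benefit $-\gamma/2$ at $\theta_{s'}$. Hence
\begin{equation}\label{eq_avg}
2\bar R\ge\frac\gamma2\,\E[(1-a)+a'].
\end{equation}

The number $N$ of revealed coordinates has mean at most $K/8$, so $N\le K/4$ with probability at least $1/2$. Consider the net benefit functions $F=f_{g_s}-\gamma/2$ and $F'=f_{g_{-s'}}+\gamma/2$. The vectors $s$ and $-s'$ differ only on revealed coordinates, so on this event
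\[
F'-F\ge\gamma-2N\gamma/K\ge\gamma/2\quad\text{in every state.}
\]
A monotone behavior then has $(1-a)+a'\ge1$.

DC-MMR with randomized actions requires a separate argument. Since $|F|,|F'|\le3\gamma/2$, the last display implies $F'_+\ge\frac43F_+$ and $F_-\ge\frac43F'_-$. Put
\[
A=\max_{q\in\Q_z}\E_qF_+,\qquad B=\max_{q\in\Q_z}\E_qF_-,
\]
and define $A',B'$ likewise. Action $a$ has worst-case regret at least $aB$ and is no worse than action $0$, so $aB\le A$. Comparing $a'$ with action $1$ gives $(1-a')A'\le B'$. Thus
\[
A'\ge\tfrac43A\ge\tfrac43aB\ge\tfrac{16}9aB'\ge\tfrac{16}9a(1-a')A'.
\]
If $a(1-a')>9/16$, then $A'=0$, and hence $B=0$. This contradicts $F'_++F_-\ge F'-F\ge\gamma/2$. So $(1-a)+a'\ge1-a(1-a')\ge7/16$.

In both cases \eqref{eq_avg} gives $\bar R\ge7\gamma/128\ge K/(320n)$. By Proposition~\ref{prop_ante}, every problem has $V(g_s,c)\le\sqrt K/(8n)$. The price is therefore at least $K/(640n)$ once $K$ exceeds a universal constant. \hfill$\blacksquare$

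\subsection{Proof of Theorem~\ref{thm_loss}}\label{app_loss}

Let the covariate be uniform on $\{-1,1\}^m$. Let $g_j(x,t)=(2t-1)x_j$, the contrast for treating $\{x_j=1\}$ instead of its complement. The $g_j$ are orthonormal in $L^2(P)$. Put $\gamma=\frac12\min\{1,\sqrt{(\log m)/n}\}$. Let $\pr_j$ be the law of the data in state $\gamma g_j$, where $f_{g_j}=\gamma$, and let $\pr_0$ be the law in state $0$.

We first show that for large $n$, every data-dependent set $J(z)\subseteq\{1,\dots,m\}$ with $|J(z)|\le16/\gamma^2$ satisfies
\begin{equation}\label{eq_list}
\pr_j(j\notin J(z))\ge1/2\quad\text{for some }j.
\end{equation}
Indeed, $16/\gamma^2\le64n\le64\sqrt m$, so some $j$ has $\pr_0(j\in J)\le64m^{-1/2}$. The likelihood ratio $\prod_i(1+\gamma g_j(W_i)Y_i)$ has second moment $(1+\gamma^2)^n\le m^{1/4}$ under $\pr_0$. By the Cauchy--Schwarz inequality, $\pr_j(j\in J)^2\le64m^{-1/4}\le1/4$.

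Let $c_1=3\gamma/4$ and $c_2=5\gamma/4$. Suppose that the behavior avoids sure loss, and let $J(z)=\{j:\delta_{g_j,c_1}(z)>0\}$. If $J$ is nonempty, orthonormality bounds the average of $f_{g_j}$ over $J$ by $|J|^{-1/2}$ in every state. Avoiding sure loss thus requires $|J|\le c_1^{-2}\le16/\gamma^2$. By \eqref{eq_list}, regret is at least $\gamma/8$ in some problem and state.

Next consider as-if MMR with actions in $[0,1]$. Let $L_j$ and $U_j$ be the minimum and maximum of $f_{g_j}$ on $\hat\Theta(z)$, and let $J(z)=\{j:L_j>\gamma/4\}$. Bessel's inequality at any point of $\hat\Theta(z)$ gives $|J|\le16/\gamma^2$. For $j\notin J$ and $c\in\{c_1,c_2\}$, the DM minimizes $\max\{(1-a)(U_j-c)_+,\,a(c-L_j)\}$, so
\[
1-\delta_{g_j,c}(z)=\frac{c-L_j}{\max\{U_j,c\}-L_j}.
\]
The denominator is nondecreasing in $c$, and $c_1-L_j\ge\frac12(c_2-L_j)$. Hence
\[
2\big(1-\delta_{g_j,c_1}(z)\big)+\delta_{g_j,c_2}(z)\ge1.
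\]
Take $j$ from \eqref{eq_list}, and let $R_1,R_2$ be the regrets at costs $c_1,c_2$ in state $\gamma g_j$. Then $2R_1+R_2\ge\gamma/8$, so one of them is at least $\gamma/24$.

In both cases the price is at least $\gamma/24-1/(2\sqrt n)$. Since $m\ge n^2$, this is at least $\gamma/48$ for large $n$.

For the converse, let $\tilde f_g=n^{-1}\sum_ig(W_i)Y_i$, and let $\hat\theta$ minimize $\max_{g\in\G}|f_g(\theta')-\tilde f_g|$ over $\theta'\in\Theta$. Acting as if the state were $\hat\theta$ has regret at most
\[
\E_\theta|f_g(\hat\theta)-f_g(\theta)|\le2\,\E_\theta\max_{g'\in\G}|\tilde f_{g'}-f_{g'}(\theta)|\le2\sqrt{2\log(2m)/n},
\]
by Hoeffding's lemma and the maximal inequality for sub-Gaussian variables. \hfill$\blacksquare$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, I. and J. Chen (2025). Certified decisions. arXiv:2502.17830.
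\item Aradillas Fern\'andez, A., J. L. Montiel Olea, C. Qiu, J. Stoye, and S. Tinda (2024). Robust Bayes treatment choice with partial identification. arXiv:2408.11621.
\item Bickel, P. J. and Y. Ritov (2003). Nonparametric estimators which can be ``plugged-in.'' \emph{Annals of Statistics} 31.
\item Che, Y.-K., L. Li, and T. Luo (2026). Learning against Nature: Minimax regret and the price of robustness. arXiv:2602.15246.
\item Cho, B., Y. Mukhin, K. Gan, and I. Malenica (2024). Kernel debiased plug-in estimation: Simultaneous, automated debiasing without influence functions for many target parameters. \emph{ICML}.
\item H\'ebert-Johnson, \'U., M. Kim, O. Reingold, and G. Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}.
\item Hirano, K. and J. R. Porter (2009). Asymptotics for statistical treatment rules. \emph{Econometrica} 77.
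\item Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.
\item Lim, C. (2026). Partially identified ambiguity. arXiv:2602.07634.
\item Lim, C. and Y. Park (2026). Dynamically consistent statistical decisions. arXiv:2607.10519.
\item Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72.
\item Manski, C. F. (2021). Econometrics for decision making: Building foundations sketched by Haavelmo and Wald. \emph{Econometrica} 89.
\item McShane, E. J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society} 40.
\item Nagaev, S. V. (1965). Some limit theorems for large deviations. \emph{Theory of Probability and Its Applications} 10.
\item Nemirovski, A. and D. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
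\item Noarov, G. and A. Roth (2026). Defensive boosting for online probabilistic forecasting. arXiv:2608.13554.
\item Ritov, Y., P. J. Bickel, A. C. Gamst, and B. J. K. Kleijn (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? \emph{Statistical Science} 29.
\item Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16.
\item Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89.
\item Stoye, J. (2009). Minimax regret treatment choice with finite samples. \emph{Journal of Econometrics} 151.
\item van der Laan, M. J. and D. Rubin (2006). Targeted maximum likelihood learning. \emph{International Journal of Biostatistics} 2.
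\item Vovk, V., A. Takemura, and G. Shafer (2005). Defensive forecasting. \emph{AISTATS}.
\item Wald, A. (1950). \emph{Statistical Decision Functions}. Wiley.
\item Walley, P. (1991). \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall.
\end{list}

\end{document}
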